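# A Short Proof of the Stability Conditions for Blind Source Separation with Two Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many adaptive rules for Blind Source Separation (BSS) drive a nonlinear correlation matrix of the outputs to the identity. Cruces, Cichocki and Castedo gave five conditions for the local stability of the averaged form of such a rule. We give a shorter proof, which varies one entry of the transfer matrix at a time and reads the eigenvalues from a triangular form. For real, independent, zero-mean sources, and assuming that the correlation matrix can be differentiated under the expectation, three of the five conditions are necessary and sufficient for linear stability, and equivalently for local exponential stability at small step sizes. Examples show that the other two conditions are not necessary, and that neither the differentiation assumption nor the restriction to exponential stability can be dropped.

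## 1 Introduction

In BSS one observes $\mathbf x=\mathbf H\mathbf s$, where $\mathbf H$ is an unknown invertible $N\times N$ matrix and $\mathbf s=[s_1,\dots,s_N]^T$ consists of real, independent, zero-mean sources. A matrix $\mathbf W$ is adapted so that the outputs

$$\mathbf y=\mathbf W\mathbf x=\mathbf G\mathbf s,\qquad \mathbf G=\mathbf W\mathbf H,$$

reproduce the sources up to order and scale. A broad class of adaptations, going back to Cichocki, Unbehauen and Rummert [4], has the averaged form

$$\mathbf W^{(n+1)}=\mathbf W^{(n)}-\mu\big(E[\mathbf f(\mathbf y)\mathbf g^T(\mathbf y)]-\mathbf I\big)\mathbf W^{(n)},\tag{1}$$

where $\mathbf y=\mathbf W^{(n)}\mathbf x$, the functions $\mathbf f$ and $\mathbf g$ act componentwise, and $\mu>0$ is the step size.

Such a rule is useful only if it is attracted to a separating solution. This question was studied for the Hérault–Jutten network in [10, 7], for equivariant algorithms in [3, 2], and for (1) with $\mathbf g(\mathbf y)=\mathbf y$ in [1] and, recently, in [6]. Cruces, Cichocki and Castedo [5] obtained (1) as their second Iterative Inversion (II2) algorithm. Their main theorem gives its stability conditions for two general nonlinearities.

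The contribution of this paper is a simpler proof of that theorem. When a little of source $j$ leaks into output $i$, the first-order change in the whole matrix $\mathbf f\mathbf g^T$ has the zero-mean factor $s_j$. Averaging therefore removes all but two entries at once. Together with one diagonal entry per source, these entries determine every eigenvalue. Like the original proof, ours differentiates under the expectation and concerns linear stability.

The proof makes no use of two of the five conditions in [5], so it strengthens the sufficiency part of the theorem. The literal claim that those two conditions are necessary is false, and we give counterexamples.

Section 2 formulates the stability problem and Section 3 compares our argument with earlier ones. Section 4 contains the theorem, its corollaries and the examples, and Section 5 concludes. The proof is in Appendix A.

## 2 Separation as a Fixed Point Problem

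Put $\mathbf R(\mathbf G)=E[\mathbf f(\mathbf G\mathbf s)\mathbf g^T(\mathbf G\mathbf s)]$. Right multiplication by $\mathbf H$ turns (1) into

$$\mathbf G^{(n+1)}=\Phi(\mathbf G^{(n)}),\qquad \Phi(\mathbf G)=\mathbf G-\mu(\mathbf R(\mathbf G)-\mathbf I)\mathbf G.\tag{2}$$

As in [5], the sources are ordered and scaled so that the separating solution under study is $\mathbf G=\mathbf I$, with $\mathbf R(\mathbf I)=\mathbf I$. Let $\mathcal L$ be the derivative of $\mathbf R$ at $\mathbf I$, a linear operator on $N\times N$ matrices. It is also the derivative at $\mathbf I$ of the mean field $(\mathbf R(\mathbf G)-\mathbf I)\mathbf G$.

We call the solution *linearly stable* if every eigenvalue of $\mathcal L$ has positive real part. This is the criterion of asymptotic stability adopted in [5, Appendix A].

We call it *exponentially stable* if there are $K>0$ and $0<r<1$ such that

$$\|\Phi^n(\mathbf G)-\mathbf I\|\le Kr^n\|\mathbf G-\mathbf I\|\tag{3}$$

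for all $n\ge0$ and all $\mathbf G$ in a fixed neighborhood of $\mathbf I$.

## 3 Relation with Existing Proofs

Linearizing at the solution and reducing to pairs of sources is a classical strategy [3, 1], and we keep it. The closest argument is that of [5]. It expands both nonlinearities under a general matrix perturbation and writes each entry of the mean field as two sums of three-index moments, such as $E[f_i's_kg_j]$. Sorting these by the coincidences among $i,j,k$ leaves terms that couple scale errors to crosstalk. Two additional conditions are imposed to cancel those terms. The resulting block diagonal system is then treated by the ODE method and the Hurwitz criterion.

Forré [6, Theorem 7.20] also expands under a general matrix perturbation, with attention to the remainder for unbounded sources. There $\mathbf g$ is linear, so the coupling terms vanish. Moustakides, Salib and Basioti [8] treat two possibly dependent sources, remove the coupling by symmetry assumptions, and apply a trace and determinant test.

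Our proof is shorter for two reasons.

**One perturbed entry.** We compute the effect of one entry of $\mathbf G$ on all of $\mathbf R$, instead of the effect of all of $\mathbf G$ on one entry of $\mathbf R$. This is a derivative in one real variable. No sums arise, and a single use of $E[s_j]=0$ replaces the sorting of moments.

**No decoupling.** To first order, crosstalk does not affect the diagonal of $\mathbf R$. This already makes $\mathcal L$ block triangular, so the coupling terms need to be neither computed nor cancelled.

With these changes, Section A.1 does the work of the entire appendix of [5]. Section A.2 passes from the eigenvalues to the discrete recursion without an ODE. That step is the classical attraction theorem of Ostrowski [9, Section 10.1] and its converse, whose proof we include for completeness.

## 4 Stability Analysis

Write $f_i,g_i,f_i',g_i'$ for the $i$th components of $\mathbf f,\mathbf g$ and their derivatives, evaluated at $s_i$. For $i\ne j$ set

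$$\kappa_i=E[s_i(f_i'g_i+f_ig_i')],\qquad a_{ij}=E[f_i']\,E[s_jg_j],\qquad b_{ij}=E[g_i']\,E[s_jf_j].\tag{4}$$

**Theorem 1** *Suppose that*

1. *the sources are real, mutually independent and of zero mean;*
2. *$\mathbf f$ and $\mathbf g$ are componentwise differentiable functions, and $\mathbf R(\mathbf I)=\mathbf I$;*
3. *the expectations in (4) are finite, and $\mathbf R$ is defined near $\mathbf I$ and differentiable at $\mathbf I$, with a derivative that may be taken under the expectation.*

*Then the following statements about the II2 algorithm (2) are equivalent.*

*(a) For all $i$ and all $j\neq i$,*

$$\kappa_i>0,\tag{5}$$

$$a_{ij}+a_{ji}>0,\tag{6}$$

$$a_{ij}a_{ji}>b_{ij}b_{ji}.\tag{7}$$

*(b) The separating solution is linearly stable.*

*(c) The separating solution is exponentially stable for every sufficiently small $\mu>0$.*

*If (a) fails, the solution is not exponentially stable for any $\mu>0$.*

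Appendix A contains the proof.

Assumption 3 is used tacitly in [5], when the Taylor remainders are averaged. By dominated convergence it holds for continuously differentiable nonlinearities if the sources are bounded. It also holds if the derivatives are continuous with polynomial growth and the sources have all moments.

Inequalities (5)–(7) are conditions (34)–(36) of [5]. Its remaining conditions (32)–(33), written as in its appendix, require for $i\ne j$ that

$$E[s_if_i']\,E[g_j]=0,\qquad E[s_ig_i']\,E[f_j]=0.\tag{8}$$

If (8) is read as a hypothesis, which is how the proof in [5] uses it, then the theorem of [5] is a special case of Theorem 1. If (8) is read as part of the criterion, sufficiency still follows from Theorem 1, as does the necessity of (5)–(7). The necessity of (8) is refuted by Example 1 below.

We also recover the criterion of [1] and the extension in [5] to the first Iterative Inversion (II1) algorithm.

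**Corollary 1** *Under assumptions 1–3 with $\mathbf g(\mathbf y)=\mathbf y$, statements (b) and (c) hold if and only if, for all $i$ and all $j\ne i$,*

$$E[s_i^2f_i']+1>0,\qquad E[f_i']E[s_j^2]+E[f_j']E[s_i^2]>0,\qquad E[f_i']E[f_j']E[s_i^2]E[s_j^2]>1.$$

**Proof:** Here $g_i'=1$, and $\mathbf R(\mathbf I)=\mathbf I$ gives $E[s_if_i]=1$. Substitute these in (4). □

**Corollary 2** *Theorem 1 also holds for the II1 algorithm, whose update is $\mathbf G\mapsto\big(\mathbf I+\mu(\mathbf R(\mathbf G)-\mathbf I)\big)^{-1}\mathbf G$.*

**Proof:** This map fixes $\mathbf I$ and has derivative $\mathrm{Id}-\mu\mathcal L$ there. Appendix A uses no other property of $\Phi$. □

### 4.1 Sharpness of the Statement

Theorem 1 departs from the wording of [5] by omitting (8), by specifying the notion of stability, and by stating assumption 3. Each change is needed.

**Example 1: the conditions (8) are not necessary.** Take $N\ge2$ independent sources, each uniform on $\{-1,1\}$, and use in every channel one of the pairs

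$$f(y)=y^3+y^2-1,\quad g(y)=y+1,\qquad\text{or}\qquad f(y)=y^3+1,\quad g(y)=y^2+y-1.$$

For the first pair, $(f_i,g_i,f_i',g_i')=(s_i,\ s_i+1,\ 3+2s_i,\ 1)$. For the second, these values are $(s_i+1,\ s_i,\ 3,\ 1+2s_i)$. In both cases $\mathbf R(\mathbf I)=\mathbf I$, $\kappa_i=6$, $a_{ij}=3$ and $b_{ij}=1$, so the solution is exponentially stable for small $\mu$. However, $E[s_if_i']E[g_j]=2$ for the first pair and $E[s_ig_i']E[f_j]=2$ for the second.

**Example 2: slower attraction does not force strict inequalities.** Take $N=1$, a source uniform on $\{-1,1\}$, $g(y)=y$ and $f(y)=y^5-3y^3+3y$. Then $R(G)=1+(G^2-1)^3$, so $\kappa_1=R'(1)=0$ and (5) fails. On the other hand,

$$\Phi(G)-1=(G-1)\big[1-\mu G(G+1)^3(G-1)^2\big],$$

and the bracket lies in $(0,1)$ for $G\ne1$ close to $1$. Nearby iterates thus move monotonically toward $1$. Their limit is a fixed point, so it equals $1$. Necessity would therefore fail if stability meant Lyapunov asymptotic stability with no rate.

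**Example 3: smoothness cannot replace assumption 3.** Take $N=1$, $g(y)=y$, and a symmetric source with $P(|s|=2^k)=p_k=7\cdot8^{-k}$ for $k\ge1$. Put $v_0=0$ and $v_k(t)=2^{1-k}\sin(2^kt)-t$ for $k\ge 1$. The intervals $2^k[3/4,5/4]$ are disjoint, so there is a smooth odd $f$ with

$$yf(y)=1+\frac{v_k(t)-v_{k-1}(t)}{p_k}\qquad\text{at } y=2^k(1+t),\quad |t|\le\tfrac14.$$

Since $v_k'(0)=1$ for $k\ge1$, we get $\kappa_1=\sum_k\big(v_k'(0)-v_{k-1}'(0)\big)=1$. Thus (5) holds, and (6)–(8) are vacuous. But the absolutely convergent series for $R$ telescopes to $R(1+t)=1-t$. Hence $\Phi(1+t)-1=t\,(1+\mu(1+t))$, and the solution is repelling for every $\mu>0$.

## 5 Conclusions

For independent zero-mean sources, and whenever differentiation under the expectation is valid, the spectrum of the linearized II2 algorithm follows from varying one entry of the transfer matrix at a time. The linearization is block triangular without further conditions on the sources or the nonlinearities. This shortens the proof of the theorem of Cruces, Cichocki and Castedo, and shows that their three inequalities alone characterize local exponential stability at small step sizes.

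## A Proof of Theorem 1

### A.1 Equivalence of (a) and (b)

Let $\mathbf U_{ij}$ be the matrix with a one in position $(i,j)$ and zeros elsewhere. Taking $\mathbf G=\mathbf I+t\mathbf U_{ij}$ adds $ts_j$ to output $i$ and leaves the other outputs unchanged. Differentiating at $t=0$ gives

$$\mathcal L\mathbf U_{ij}=E[s_j\mathbf D_i],\qquad \mathbf D_i=\frac{\partial}{\partial s_i}\big(\mathbf f(\mathbf s)\mathbf g^T(\mathbf s)\big).$$

The matrix $\mathbf D_i$ vanishes outside row $i$ and column $i$.

If $j\ne i$, the only entries of $\mathbf D_i$ that involve $s_j$ are $f_i'g_j$, in position $(i,j)$, and $g_i'f_j$, in position $(j,i)$. All other entries are independent of the zero-mean factor $s_j$ and contribute nothing. By independence,

$$\mathcal L\mathbf U_{ij}=a_{ij}\mathbf U_{ij}+b_{ij}\mathbf U_{ji}.\tag{9}$$

If $j=i$, we look only at the diagonal:

$$\mathcal L\mathbf U_{ii}=\kappa_i\mathbf U_{ii}+(\text{a matrix with zero diagonal}).\tag{10}$$

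List the pairs $\mathbf U_{ij},\mathbf U_{ji}$ with $i<j$ first and the $\mathbf U_{ii}$ last. By (9) and (10), $\mathcal L$ is block triangular in this basis, with diagonal blocks

$$\begin{pmatrix}a_{ij}&b_{ji}\\ b_{ij}&a_{ji}\end{pmatrix}\qquad\text{and}\qquad(\kappa_i).$$

The eigenvalues of a real $2\times2$ matrix are real or complex conjugate, so both have positive real part exactly when their sum and product are positive. This gives (6) and (7), and the scalar blocks give (5). □

### A.2 Equivalence of (b) and (c)

The derivative of $\Phi$ at $\mathbf I$ is $\mathcal J=\mathrm{Id}-\mu\mathcal L$, and

$$|1-\mu\lambda|^2=1-2\mu\operatorname{Re}\lambda+\mu^2|\lambda|^2.$$

Under (b), the spectral radius $\rho$ of $\mathcal J$ is therefore less than $1$ for all small $\mu>0$. If (b) fails, then $\rho\ge1$ for all $\mu>0$. It remains to check that exponential stability is equivalent to $\rho<1$.

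By the chain rule, $\Phi^n$ has derivative $\mathcal J^n$ at $\mathbf I$. So (3) implies $\|\mathcal J^n\|\le Kr^n$ for every $n$, and hence $\rho\le r<1$.

Conversely, let $\rho<q<r<1$. The norm $|\mathbf X|=\sum_{n\ge0}q^{-n}\|\mathcal J^n\mathbf X\|$ satisfies $|\mathcal J\mathbf X|\le q|\mathbf X|$. By differentiability, $|\Phi(\mathbf G)-\mathbf I|\le r|\mathbf G-\mathbf I|$ on a small ball about $\mathbf I$ in this norm. Iterating, and using the equivalence of norms, gives (3). □

## References

[1] S. Amari, T.-P. Chen and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks* 10(8), 1345–1351, 1997.

[2] J.-F. Cardoso, "On the stability of source separation algorithms," *Journal of VLSI Signal Processing* 26, 7–14, 2000.

[3] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Transactions on Signal Processing* 44(12), 3017–3030, 1996.

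[4] A. Cichocki, R. Unbehauen and E. Rummert, "Robust learning algorithm for blind separation of signals," *Electronics Letters* 30(17), 1386–1387, 1994.

[5] S. Cruces, A. Cichocki and L. Castedo, "An unified perspective of blind source separation adaptive algorithms." All our comparisons refer to this text. We have not consulted the authors' related article "An iterative inversion approach to blind source separation," *IEEE Transactions on Neural Networks* 11(6), 2000.

[6] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[7] O. Macchi and E. Moreau, "Self-adaptive source separation, Part I: Convergence analysis of a direct linear network controlled by the Hérault–Jutten algorithm," *IEEE Transactions on Signal Processing* 45(4), 918–926, 1997.

[8] G. V. Moustakides, F. Salib and K. Basioti, "Adaptive blind separation of two dependent sources," arXiv:1906.10004, 2019.

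[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[10] E. Sorouchyari, "Blind separation of sources, Part III: Stability analysis," *Signal Processing* 24, 21–29, 1991.
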